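# Recursive Sparse Identification of Multivariate ARMAX Systems with Singular Information Matrices and Unknown Noise Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing recursive algorithms for sparse identification from non-stationary data need the least eigenvalue of the whole information matrix to dominate the logarithm of the largest one. For sparse ARMAX systems this often fails for every input, because the matrix is singular. This paper gives a recursive algorithm that only needs the data to separate the true model from models that are at least as sparse. First, the noise is estimated with logarithmic cumulative error and without prior knowledge of the stable noise polynomial. Second, set convergence is proved under the separation condition, together with parameter convergence at a rate whose denominator involves only the relevant regressors. Probability bounds that hold uniformly in time are also obtained. Third, the separation condition is shown to be sharp in order. If bounds on the noise level and the noise polynomial are known, it suffices that the separation dominate the logarithm of the signal energy. Otherwise an arbitrarily slowly divergent extra factor suffices, and no estimator can do without it. Finally, the results are applied to overestimated orders and to feedback without external excitation.

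## 1 Introduction

In many dynamical systems each output depends on only a few of the available signals and delays. Identification then has two goals. *Set convergence* means that the zero entries of the parameter are found exactly after finitely many observations. *Parameter convergence* means that the other entries are estimated consistently.

Sparse estimation is usually based on $L_1$ regularization [12, 19] or on subset selection. It is analyzed under stationarity or restricted eigenvalue conditions, also for data from linear systems [3, 18]. Under general feedback such conditions are hard to guarantee. Online applications also call for estimates that are updated without revisiting old data.

For non-stationary observations, Zhao, Yin and Bai [17] proved both kinds of convergence for an offline weighted $L_1$ method. Wang and Zhu [15] obtained them by thresholding recursive least squares, under the condition of Lai and Wei [6] on the information matrix:
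$$
\lambda_{\min}(N)\to\infty,\qquad \log\lambda_{\max}(N)=o(\lambda_{\min}(N)).\tag{1}
$$
Fu and Zhao [4] treated multivariate ARMAX systems recursively under (1), with error $O(\sqrt{\log\lambda_{\max}(N)/\lambda_{\min}(N)})$. This is the strongest result for the problem that we know of.

It has three limitations. Condition (1) requires excitation in every direction, so sparsity brings no benefit. In particular, (1) fails for all inputs as soon as one output depends on none of the highest lags (Remark 2). Next, the noise estimator of [4] needs a known decay bound for the inverse of the noise polynomial. Lastly, the error bounds depend on the sample path, and probability bounds are left open in [4].

Some earlier work goes beyond (1) in other settings. The closest is that of Pötscher [10], who proved strong consistency of penalized regressor selection by comparing the penalty with the misfit of the wrong models. That method is offline and needs observed regressors, whereas ARMAX regressors contain the unobserved noise. A similar measure of separation appears in subset selection for independent data [11]. Our excitation condition adapts this idea to recursive ARMAX identification.

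We make the following contributions.

- First, we estimate the noise with logarithmic cumulative error for every stable noise polynomial, with no prior bound. This alone removes the decay bound from the results of [4], at no loss in the excitation condition or the rate.
- Second, we prove set and parameter convergence under a condition that is strictly weaker than (1) and permits $\lambda_{\min}(N)\equiv0$. In the rate, $\lambda_{\min}(N)$ is replaced by the least eigenvalue on the true support. The sparsity level is unknown. We also give probability bounds of the kind asked for in [4].
- Third, we prove matching impossibility results for arbitrary estimators. They show that an unknown noise level has an unavoidable, though arbitrarily small, cost in excitation.

Section 2 describes the algorithm, and Section 3 states its properties. Section 4 treats sharpness, Section 5 gives examples, and the Appendix contains the longer proofs.

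**Notations.** The Euclidean and Frobenius norms are written $\|\cdot\|$, and $\|x\|_G^2=x^\top Gx$. For a matrix polynomial $H(z)$, $\|H\|_\infty$ is its largest spectral norm on $|z|=1$. We write $x(i)$ for an entry of a vector and $D(t)$ for a column of a matrix. The subvector and principal submatrix indexed by a set $T$ are $x_T$ and $G_{TT}$. Finally, $\operatorname{supp}x=\{i:x(i)\ne0\}$ and $a_+=\max\{a,0\}$.

## 2 Recursive Algorithm for Sparse Identification

We study the system
$$
A(z)y_{k+1}=B(z)u_k+C(z)w_{k+1},\qquad k\ge0,\tag{2}
$$
where $y_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^l$, $z$ is the backward shift, and
$$
A(z)=I+\sum_{i=1}^pA_iz^i,\qquad B(z)=\sum_{i=1}^qB_iz^{i-1},\qquad C(z)=I+\sum_{i=1}^rC_iz^i .
$$
The integers $p,r\ge0$ and $q\ge1$ are known upper bounds on the orders. The system starts at rest: $y_k=w_k=0$ for $k\le0$ and $u_k=0$ for $k<0$. Put $d=np+lq+nr$ and
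$$
\begin{aligned}
\Theta&=[-A_1,\dots,-A_p,B_1,\dots,B_q,C_1,\dots,C_r]^\top\in\mathbb R^{d\times n},\\
\varphi_k^0&=[y_k^\top,\dots,y_{k-p+1}^\top,u_k^\top,\dots,u_{k-q+1}^\top,w_k^\top,\dots,w_{k-r+1}^\top]^\top .
\end{aligned}
$$
Then $y_{k+1}=\Theta^\top\varphi_k^0+w_{k+1}$. For $t=1,\dots,n$ let $\theta_t=\Theta(t)$, $S_t=\operatorname{supp}\theta_t$ and $s_t=|S_t|$. The signal energy and its logarithm are
$$
R_N=3+\sum_{k=0}^N(\|y_k\|^2+\|u_k\|^2),\qquad \ell_N=\log R_N>1 .
$$

**Noise estimates.** The method of [4] uses one over-parameterized extended least squares filter from [2], whose order must be chosen in advance. We run filters of all orders and let the data choose among them.

Fix integer starting times $0=k_1<k_2<\cdots$. Filter $j$ has the regressor
$$
\psi_k^j=[y_k^\top,\dots,y_{k-p-j+1}^\top,u_k^\top,\dots,u_{k-q-j+1}^\top,\widehat w_k^{j\top},\dots,\widehat w_{k-r-j+1}^{j\top}]^\top
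$$
of dimension $d_j=d+(2n+l)j$. With the superscript $j$ omitted, its recursion is
$$
\begin{aligned}
e_{k+1}&=y_{k+1}-\alpha_k^\top\psi_k,& b_k&=\frac{\mathbf 1\{k\ge k_j\}}{1+\psi_k^\top P_k\psi_k},\\
\alpha_{k+1}&=\alpha_k+b_kP_k\psi_ke_{k+1}^\top,& P_{k+1}&=P_k-b_kP_k\psi_k\psi_k^\top P_k,\\
\widehat w_{k+1}&=b_ke_{k+1},& L_k&=L_{k-1}+b_k\|e_{k+1}\|^2,
\end{aligned}\tag{3}
$$
where $\alpha_0=0$, $P_0=I$, $L_{-1}=0$, and $\widehat w_k=0$ for $k\le0$. The noise estimate is
$$
\widehat w_{N+1}=\widehat w_{N+1}^{j_N},\qquad j_N=\operatorname*{argmin}_{j\ge1}\Lambda_N^j,\qquad \Lambda_N^j=L_N^j+2^j(\ell_N+k_j),\tag{4}
$$
with ties resolved by the smallest index. Filters that have not started have $L_N^j=0$, so only the first of them needs to be considered. The score is in the spirit of predictive least squares [16].

**Preliminary estimate.** Let $\varphi_k$ be $\varphi_k^0$ with $w$ replaced by $\widehat w$. Starting from $G_{-1}=I$ and $\Theta_0=0$, set
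$$
G_N=G_{N-1}+\varphi_N\varphi_N^\top,\qquad
\Theta_{N+1}=\Theta_N+G_N^{-1}\varphi_N(y_{N+1}^\top-\varphi_N^\top\Theta_N).\tag{5}
$$
This estimate need not be consistent. It serves as the center of a region in which we look for a sparse point.

**Sparse estimate.** Let $\Pi$ be the orthogonal projection onto the last $nr$ coordinates, and define
$$
F_{N,t}(x)=\|x-\Theta_{N+1}(t)\|_{G_N}^2+\ell_N\|\Pi x\|^2 .\tag{6}
$$
The second term prevents a wrong model from fitting the data by amplifying the errors in $\widehat w$. Over vectors supported in a set $T$, the minimizer $x_{N,t}(T)$ is given by
$$
x_T=\big((G_N+\ell_N\Pi)_{TT}\big)^{-1}\big(G_N\Theta_{N+1}(t)\big)_T .
$$
Given a threshold $\tau_N>0$, call $T$ *accepted* if $F_{N,t}(x_{N,t}(T))\le\tau_N$.

Only one new set $U_N$ is examined at each step. It is the next subset of $\{1,\dots,d\}$ of size $N \bmod (d+1)$, in a fixed cyclic order of the subsets of that size. Every set of size $s$ therefore occurs in any $M(s)=(d+1)\binom ds$ consecutive steps.

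> **Algorithm 1.** Choose $\{k_j\}$ and $\{\tau_N\}$, and set $T_{-1,t}=\{1,\dots,d\}$. For $N=0,1,2,\dots$:
>
> **Step 1.** Compute $\widehat w_{N+1}$ by (3) and (4).
>
> **Step 2.** Compute $G_N$ and $\Theta_{N+1}$ by (5).
>
> **Step 3.** For each $t$, test $U_N$ and $T_{N-1,t}$ with $F_{N,t}$. Set $T_{N,t}=U_N$ if $U_N$ is accepted and $T_{N-1,t}$ either is not accepted or has more elements. Otherwise set $T_{N,t}=T_{N-1,t}$. Output $\Xi_{N+1}(t)=x_{N,t}(T_{N,t})$.

**Remark 1.** Steps 2 and 3 cost $O(nd^3)$ operations, and each running filter costs $O(d_j^2)$. The number of running filters grows as slowly as one wishes. If an upper bound $\bar\kappa$ on the integer $\kappa$ of Section 3 is known, (4) can be restricted to $j\le\bar\kappa$. The memory is then fixed and the proofs are unchanged. The scan may delay recovery by $M(s_t)$ steps. Some combinatorial cost is to be expected, since finding a sparsest solution of a singular linear system is NP-hard [9].

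## 3 Theoretical Properties of the Recursive Algorithm

The conditions on the system are those of [4].

**Assumption 1.** The sequence $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, $u_k$ is $\mathcal F_k$-measurable, and $\sup_k\mathbb E[\|w_{k+1}\|^\beta\mid\mathcal F_k]<\infty$ a.s. for some $\beta>2$.

**Assumption 2.** The polynomial $\det C(z)$ has no zeros in $|z|\le1$.

Let $\Gamma_j(z)$ be the Taylor polynomial of degree $j$ of $C^{-1}(z)$. By Assumption 2, there is a least $\kappa\ge1$ with $\|\Gamma_\kappa C-I\|_\infty\le1/3$. Put
$$
\varsigma=1+\sup_k\mathbb E[\|w_{k+1}\|^2\mid\mathcal F_k],\qquad \chi=\sum_{i=1}^r\|C_i\|^2,\qquad a_j=\tfrac32\varsigma d_j,\qquad c_0=2^\kappa+a_\kappa .
$$
Let $i_0$ be the least positive integer such that $a_i+c_0\le2^{i-1}$ for all $i>i_0$, and set
$$
c_1=2i_0(c_0+a_{i_0}),\qquad c_*=2r\chi c_1+3\varsigma d+\chi .\tag{7}
$$
These constants are nondecreasing in $\varsigma$, $\chi$ and $\kappa$. We have not tried to optimize them.

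Let $G_N^0=\sum_{k=0}^N\varphi_k^0\varphi_k^{0\top}$, with extreme eigenvalues $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$. The *separation* of column $t$ is
$$
\Delta_t(N)=\inf\big\{\|x-\theta_t\|_{G_N^0}^2:\ |\operatorname{supp}x|\le s_t,\ \operatorname{supp}x\ne S_t\big\}.\tag{8}
$$
Let $\lambda_t(N)$ be the least eigenvalue of $(G_N^0)_{S_tS_t}$. If $s_t=0$, both quantities are $+\infty$. Otherwise $\lambda_t(N)\ge\lambda_{\min}(N)$, and
$$
\min_{i\in S_t}\theta_t(i)^2\,\lambda_{\min}(N)\le\Delta_t(N)\le\|\theta_t\|^2\lambda_t(N).\tag{9}
$$
The first inequality holds because every $x$ in (8) vanishes at some index of $S_t$. For the second, let $v$ be supported in $S_t$. If $v(i)\neq0$, the choice $x=\theta_t-\theta_t(i)v/v(i)$ gives $\Delta_t(N)v(i)^2\le\theta_t(i)^2\|v\|^2_{G_N^0}$. Now sum over $i$.

**Assumption 3** (for column $t$). Almost surely, $\tau_N-c_*\ell_N\to\infty$ and $\tau_N=o(\Delta_t(N))$.

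Corollary 1 gives thresholds that satisfy this without knowledge of $\Delta_t(N)$.

**Remark 2.** Suppose that $p,r\ge1$ and $\eta^\top[A_p,B_q,C_r]=0$ for some $\eta\ne0$. Then
$$
\eta^\top\big(A(z)y_k-B(z)u_{k-1}-C(z)w_k\big)=0
$$
is a fixed nontrivial linear relation among the entries of $\varphi_k^0$. Hence $\lambda_{\min}(N)\equiv0$ for every input, and (1) cannot hold. One zero row of $[A_p,B_q,C_r]$ is enough. The separation may nevertheless grow linearly, as Section 5 shows.

### 3.1 Accuracy of the Noise Estimates

For $m\ge1$ let
$$
\Omega_m=\Big\{\sup_k\mathbb E[\|w_{k+1}\|^\beta\mid\mathcal F_k]\le m\Big\},\qquad \nu_0=\min\{\beta/2-1,1\}.
$$
A random variable $Z\ge0$ is called a *remainder* if, for all $m\ge1$ and $0<\nu<\nu_0$, the moment $\mathbb E[Z^\nu\mathbf 1_{\Omega_m}]$ is bounded by a constant depending only on $\nu,m,\beta,\Theta,\{k_j\}$ and the dimensions. A remainder is a.s. finite, and its moment bounds do not depend on the input.

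**Theorem 1.** *Under Assumptions 1 and 2 there is a remainder $Z$ such that, almost surely, for all $N$ and $t$,*
$$
X_N:=\sum_{k=0}^N\|\widehat w_{k+1}-w_{k+1}\|^2\le c_1\ell_N+Z,\qquad F_{N,t}(\theta_t)\le c_*\ell_N+Z .\tag{10}
$$

*Proof.* The loss of any filter controls its error, and filter $\kappa$ has a small loss. The penalty in (4) makes the total contribution of the high orders finite. See the Appendix for the details. ∎

No excitation is needed here. Guo and Huang [5] also avoid prior knowledge of $C(z)$, by using least squares with increasing lag, but their bound grows with the lag.

### 3.2 Set Convergence and Parameter Convergence

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold for column $t$. Then, almost surely,*
$$
\operatorname{supp}\Xi_{N+1}(t)=S_t\quad\text{for all sufficiently large }N,
$$
*and*
$$
\|\Xi_{N+1}(t)-\theta_t\|=O\left(\sqrt{\frac{\ell_N}{\lambda_t(N)}}\right)=o(1).\tag{11}
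$$

*Proof.* By Theorem 1, $S_t$ is eventually accepted, and no other set of at most $s_t$ elements is. The scan then finds $S_t$ and keeps it. See the Appendix for the details. ∎

The bound (11) has the form of the Lai–Wei bound for least squares with known support and observed past noise. It does not involve the threshold.

**Corollary 1.** *Under Assumptions 1 and 2, the conclusions of Theorem 2 hold in each of the following cases.*

*(a) The threshold is $\tau_N=(\ell_N\lambda_{\min}\{G_N\})^{1/2}$, and $\ell_N=o(\lambda_{\min}(N))$ a.s.*

*(b) The threshold is $\tau_N=g_N\ell_N$ for any chosen positive sequence $g_N\to\infty$, and $g_N\ell_N=o(\Delta_t(N))$ a.s.*

*(c) Upper bounds on $\varsigma,\chi,\kappa$ are known, $\bar c$ is the value of $c_*$ at these bounds, and $\tau_N=(\bar c+1)\ell_N$. Moreover, $R_N\to\infty$ and $\ell_N=o(\Delta_t(N))$ a.s.*

*Proof.* Assumption 3 is immediate in (b) and (c). For (a), the perturbation bound for singular values and (10) give
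$$
\big|\lambda_{\min}\{G_N-I\}^{1/2}-\lambda_{\min}(N)^{1/2}\big|\le(rX_N)^{1/2}=O(\ell_N^{1/2}).
$$
Thus $\lambda_{\min}\{G_N\}/\lambda_{\min}(N)\to1$. It follows that $\tau_N/\ell_N\to\infty$ and $\tau_N=o(\lambda_{\min}(N))$, and (9) gives Assumption 3. ∎

**Remark 3.** When $p\ge1$, as in [4], we have $R_N\le3+d\lambda_{\max}(N)$. So (1) implies the excitation condition in (a), and the bound (11) is at most of the order $\sqrt{\log\lambda_{\max}(N)/\lambda_{\min}(N)}$. Case (a) therefore gives the set and parameter convergence of [4] without prior information on $C(z)$. Cases (b) and (c) also cover singular $G_N^0$. Table 1 compares the recursive methods.

**Table 1.** Recursive methods for sparse identification.

| Method | Model | Prior bounds | Excitation | Squared error |
|---|---|---|---|---|
| [15] | observed regressors | none | (1) | $\log\lambda_{\max}/\lambda_{\min}$ |
| [4] | ARMAX | on $C(z)$ | (1) | $\log\lambda_{\max}/\lambda_{\min}$ |
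| Corollary 1(a) | ARMAX | none | (1) | $\ell_N/\lambda_t$ |
| Corollary 1(b) | ARMAX | none | $g_N\ell_N=o(\Delta_t)$ | $\ell_N/\lambda_t$ |
| Corollary 1(c) | ARMAX | on $C(z)$ and $\varsigma$ | $\ell_N=o(\Delta_t)$ | $\ell_N/\lambda_t$ |

### 3.3 Probability Bounds

For $h\ge0$ put $\rho_k(h)=4(1+rc_1+rh/\ell_k)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\mathbb P(\Omega_m)=1$, and let $0<\nu<\nu_0$. There is a constant $K$, independent of the input and of the thresholds, with the following property. For each $h>0$, with probability at least $1-Kh^{-\nu}$, both statements below hold for all $N$ and $t$.*

*(i) $\|\Theta_{N+1}(t)-\theta_t\|^2\le(c_*\ell_N+h)/\lambda_{\min}\{G_N\}$.*

*(ii) If $N\ge M(s_t)$ and*
$$
c_*\ell_k+h\le\tau_k<\Delta_t(k)/\rho_k(h)\quad\text{for all } k \text{ with } N-M(s_t)<k\le N,\tag{12}
$$
*then $\operatorname{supp}\Xi_{N+1}(t)=S_t$ and*
$$
\|\Xi_{N+1}(t)-\theta_t\|^2\le\rho_N(h)\,\frac{c_*\ell_N+h}{\lambda_t(N)} .
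$$

*Proof.* Both statements hold on the event $\{Z\le h\}$, as shown in the Appendix. ∎

Here $c_1$ and $c_*$ may be replaced by their deterministic values at $\varsigma=1+m^{2/\beta}$.

## 4 Sharpness of the Excitation Conditions

It suffices to consider a small subclass of (2). Let $\mathcal M$ consist of the scalar systems
$$
y_{k+1}=\theta^\top u_k+w_{k+1},\qquad\theta\in\mathbb R^2,
$$
where the noise is independent, centered and Gaussian with bounded variances, $u_k$ is a function of $y_1,\dots,y_k$, and $R_N\to\infty$ a.s. These systems satisfy Assumptions 1 and 2.

An *estimator* is any sequence of set-valued measurable functions $\widehat S_N$ of $\{u_k,y_{k+1}\}_{k=0}^N$. It *succeeds* on a system if, almost surely, $\widehat S_N=\operatorname{supp}\theta$ for all large $N$.

**Theorem 4.**

*(i) No estimator succeeds on all systems in $\mathcal M$ that have noise variances at most $2$ and satisfy $\liminf_N\Delta_1(N)/\ell_N>0$ a.s.*

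*(ii) No estimator succeeds on all systems in $\mathcal M$ that satisfy $\ell_N=o(\Delta_1(N))$ a.s.*

*Proof.* We construct a feedback under which the output is pure noise for one parameter and carries a signal for another. Part (ii) adds a diagonal argument over noise levels. See the Appendix for the details. ∎

By (i), the symbol $o$ in Corollary 1(c) cannot be replaced by $O$. By (ii), the known noise bound cannot be dropped from Corollary 1(c), and the factor $g_N$ cannot be dropped from Corollary 1(b). The idea of feeding an estimation error back into the design comes from the least squares counterexample in [6]. A related lower bound for confidence sets is given in [7].

## 5 Examples

We verify the excitation condition analytically for time-invariant loops. Suppose that $y_k$, $u_k$ and $\varphi_k^0=\Psi\zeta_k$ are linear functions of a state
$$
\zeta_{k+1}=\Phi\zeta_k+E\epsilon_{k+1},\qquad\zeta_0=0,\tag{13}
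$$
where $\Phi$ has spectral radius at most one. The vectors $\epsilon_k$ collect the noise and any external signal. They are i.i.d. and centered, with positive definite covariance. Define the unexcited subspace
$$
\mathcal K=\{x:\ x^\top\varphi_k^0=0\text{ a.s. for all }k\}.
$$

**Corollary 2.** *Let Assumptions 1 and 2 and (13) hold, and take $\tau_N=\ell_N\log(N+3)$. If $\theta_t$ is the unique sparsest vector in $\theta_t+\mathcal K$, then almost surely $\operatorname{supp}\Xi_{N+1}(t)=S_t$ for all large $N$, and*
$$
\|\Xi_{N+1}(t)-\theta_t\|=O\big(\sqrt{\log N/N}\big).
$$

*Proof.* The state grows at most polynomially, so $\ell_N=O(\log N)$ a.s. Put $a(z)=\det(I-z\Phi)$ and $Q(z)=\Psi\operatorname{adj}(I-z\Phi)E=\sum_iQ_iz^i$. With $\epsilon_k=0$ for $k\le0$, we have $a(z)\varphi_k^0=Q(z)\epsilon_k$. Since $a(0)=1$,
$$
\mathcal K=\{x:\ x^\top Q_i=0\text{ for all }i\}.
$$
The sample second moment of $Q(z)\epsilon_k$ vanishes on $\mathcal K$. By the ergodic theorem it tends to $\sum_iQ_i\operatorname{Cov}(\epsilon_1)Q_i^\top$, which is positive definite on $\mathcal K^\perp$. Hence there is $c>0$ such that, for all large $N$ and all $x$,
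$$
\|a\|_\infty^2\|x\|_{G_N^0}^2\ge\sum_{k=0}^N\big(x^\top Q(z)\epsilon_k\big)^2\ge cN\operatorname{dist}(x,\mathcal K)^2 .
$$
If $|T|\le s_t$ and $T\ne S_t$, the hypothesis places $\theta_t$ outside the subspace $\{x:\operatorname{supp}x\subset T\}+\mathcal K$. There are finitely many such $T$, so $\liminf\Delta_t(N)/N>0$. Apply Corollary 1(b) and (9). ∎

Condition (1) requires $\mathcal K=\{0\}$. Corollary 2 only excludes the case in which another vector, at least as sparse, satisfies the same equations with the same noise.

*Example 1 (overestimated orders).* Let
$$
y_{k+1}=ay_k+bu_k+w_{k+1}+cw_k,\qquad 0<|a|\le1,\quad b\ne0,\quad 0<|c|<1,
$$
where $u$ and $w$ are independent Gaussian white noises and $u_0=0$. Use any bounds $p=q=r\ge2$. By Remark 2, $\lambda_{\min}(N)\equiv0$.

Comparison of transfer functions shows that the elements of $\theta_1+\mathcal K$ correspond to triples $\Gamma(z)\,(1-az,\ b,\ 1+cz)$, where $\Gamma$ is a polynomial with $\Gamma(0)=1$. If $\Gamma\ne1$, the three polynomials contribute at least one, two and one nonzero parameters, respectively. The true vector has only three, so Corollary 2 applies.

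*Example 2 (feedback without external excitation).* Let $w$ be Gaussian white noise, take $p=3$ and $q=r=1$, and let
$$
y_{k+1}=\tfrac12y_k+u_k+w_{k+1}+\tfrac12w_k,\qquad u_k=\tfrac18(y_{k-1}+y_{k-2}).
$$
The closed-loop polynomial $1-z/2-z^2/8-z^3/8$ is stable and is not divisible by $1+z/2$. So there is no linear relation among $y_k,y_{k-1},y_{k-2},w_k$, and $\mathcal K$ is spanned by $(0,1,1,-8,0)^\top$. Again $\lambda_{\min}(N)\equiv0$.

The elements of $\theta_1+\mathcal K$ are $(\frac12,v,v,1-8v,\frac12)^\top$ with $v\in\mathbb R$. They have at least four nonzero entries unless $v=0$. Algorithm 1 therefore identifies the open-loop system at the rate $\sqrt{\log N/N}$.

## 6 Conclusion

Sparse ARMAX systems can be identified recursively without exciting all parameter directions and without prior knowledge of the stable noise polynomial. What matters is the separation from models that are at least as sparse. Its critical order is the logarithm of the signal energy, with an arbitrarily slow but unavoidable extra factor when the noise level is unknown. We have not determined the best constant in the threshold. Noise polynomials with zeros on the unit circle also remain to be treated.

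## Appendix

Sums over $k$ run from $0$ to $N$ unless stated otherwise, and $W_N=\sum\|w_{k+1}\|^2$. Finite sums of remainders are remainders. So are their products with $c_0$, $c_1$ or $a_j$, which are bounded on each $\Omega_m$.

The first lemma collects standard least squares facts (cf. [2, 6]). It also applies to (5), which is the recursion (3) with regressor $\varphi_k$ and starting time $0$.

**Lemma 1.** *Run (3) with arbitrary regressors $\psi_k$ and starting time $k_j$. For any matrix $\alpha$, put $V_k=\|P_k^{-1/2}(\alpha-\alpha_k)\|^2$. Then*
$$
L_N+V_{N+1}\le\|\alpha\|^2+\sum\|y_{k+1}-\alpha^\top\psi_k\|^2,\tag{14}
$$
$$
\sum(1-b_k)\le k_j+\sum_i\log\Big(1+\sum_k\psi_k(i)^2\Big).\tag{15}
$$

*Proof.* Nothing is updated for $k<k_j$. For $k\ge k_j$ we have $P_{k+1}^{-1}=P_k^{-1}+\psi_k\psi_k^\top$. Completing the square in $\alpha$ gives
$$
V_k+\|y_{k+1}-\alpha^\top\psi_k\|^2=V_{k+1}+b_k\|e_{k+1}\|^2,
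$$
and summation proves (14). For such $k$ we also have $1-b_k\le-\log b_k=\log(\det P_{k+1}^{-1}/\det P_k^{-1})$. Summation and Hadamard's inequality prove (15). ∎

**Lemma 2.** *Let Assumption 1 hold, and let $x_k\in\mathbb R^n$ and $\delta_k\in[0,1]$ be $\mathcal F_k$-measurable. Then*
$$
\sup_N\Big(\Big|2\sum x_k^\top w_{k+1}\Big|-\tfrac12\sum\|x_k\|^2\Big)_+
\quad\text{and}\quad
\sup_N\Big(\sum\delta_k\|w_{k+1}\|^2-\varsigma\sum\delta_k\Big)_+
$$
*are remainders whose moment bounds depend only on $\nu,m,\beta$.*

*Proof.* Let $1<\gamma\le2$, and let $\{K_k\}$ be adapted and nondecreasing with $K_{-1}=0$. Suppose that $\eta_{k+1}$ are martingale differences with $\mathbb E[|\eta_{k+1}|^\gamma\mid\mathcal F_k]\le c(K_k-K_{k-1})$. For $h>0$ put $Y_N=\sum\eta_{k+1}/(h+K_k)$.

The von Bahr–Esseen inequality [13] bounds the $\gamma$th absolute moment of a martingale by twice the sum of those of its increments. Hence
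$$
\mathbb E|Y_N|^\gamma\le2c\,\mathbb E\sum\frac{K_k-K_{k-1}}{(h+K_k)^\gamma}\le\frac{2c\,h^{1-\gamma}}{\gamma-1}.
$$
Summation by parts gives $|\sum\eta_{k+1}|\le2(h+K_N)\sup_k|Y_k|$. By Doob's maximal inequality,
$$
\mathbb P\Big\{\sup_N\Big(\Big|\sum\eta_{k+1}\Big|-K_N\Big)>h\Big\}\le\mathbb P\Big\{\sup_k|Y_k|>\tfrac12\Big\}\le\frac{8c\,h^{1-\gamma}}{\gamma-1}.\tag{16}
$$

Let $\iota_k$ be the indicator of $\{\mathbb E[\|w_{k+1}\|^\beta\mid\mathcal F_k]\le m\}$, which equals $1$ on $\Omega_m$. Apply (16) with $c=8m$ in the following two cases:

- $\eta_{k+1}=2\iota_kx_k^\top w_{k+1}$, with $K_N=\frac12\sum\|x_k\|^2$ and $\gamma=2$;
- $\eta_{k+1}=\iota_k\delta_k\big(\|w_{k+1}\|^2-\mathbb E[\|w_{k+1}\|^2\mid\mathcal F_k]\big)$, with $K_N=\sum\delta_k$ and $\gamma=1+\nu_0$.

On $\Omega_m$ both suprema in the lemma thus have tails $O(h^{-\nu_0})$. This bounds their moments of order $\nu<\nu_0$. ∎

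**Lemma 3.** *In Lemma 1 let $\psi_k$ be $\mathcal F_k$-measurable, and let Assumption 1 hold. For a deterministic $\alpha$, define $f_k$ by $y_{k+1}=\alpha^\top\psi_k+w_{k+1}-f_k$. Then, for all $N$,*
$$
L_N-W_N\ge\tfrac12\sum\|b_ke_{k+1}-w_{k+1}\|^2-\tfrac32\varsigma\sum(1-b_k)-Z',\tag{17}
$$
$$
L_N-W_N+V_{N+1}\le\|\alpha\|^2+2\sum\|f_k\|^2+Z'',\tag{18}
$$
*where $Z',Z''$ are remainders whose moment bounds depend only on $\nu,m,\beta$.*

*Proof.* The vector $x_k=e_{k+1}-w_{k+1}=\Theta^\top\varphi_k^0-\alpha_k^\top\psi_k$ is $\mathcal F_k$-measurable, and
$$
b_k\|e_{k+1}\|^2-\|w_{k+1}\|^2=b_k\|x_k\|^2+2b_kx_k^\top w_{k+1}-(1-b_k)\|w_{k+1}\|^2 .
$$
Apply Lemma 2 to $b_kx_k$ and use $b_k^2\le b_k$. Up to a remainder, $L_N-W_N$ is then at least
$$
\tfrac12\sum b_k\|x_k\|^2-\sum(1-b_k)\|w_{k+1}\|^2 .
$$
Since $b_ke_{k+1}-w_{k+1}=b_kx_k-(1-b_k)w_{k+1}$, convexity gives
$$
b_k\|x_k\|^2\ge\|b_ke_{k+1}-w_{k+1}\|^2-(1-b_k)\|w_{k+1}\|^2 .
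$$
Lemma 2 with $\delta_k=1-b_k$ now yields (17).

The vector $f_k=\alpha^\top\psi_k-\Theta^\top\varphi_k^0$ is also $\mathcal F_k$-measurable. Expanding $\|w_{k+1}-f_k\|^2$ in (14) and applying Lemma 2 yields (18). ∎

### Proof of Theorem 1

Write $\xi_k^j=\widehat w_k^j-w_k$ and $X_N^j=\sum\|\xi_{k+1}^j\|^2$.

*A lower bound for every filter.* Taking $\alpha=0$ in (14) gives
$$
\sum\|\widehat w_k^j\|^2\le L_{N-1}^j\le\sum\|y_k\|^2\le R_N-3 .\tag{19}
$$
Thus $1+\sum_k\psi_k^j(i)^2\le R_N$ for each coordinate $i$. By (15), $\sum(1-b_k^j)\le d_j(\ell_N+k_j)$. By (17),
$$
L_N^j-W_N\ge\tfrac12X_N^j-a_j(\ell_N+k_j)-Z_j,\tag{20}
$$
where the remainders $Z_j$ have moment bounds independent of $j$.

*An upper bound for filter $\kappa$.* Let $H=\Gamma_\kappa C-I$, so that $H(0)=0$. Multiply (2) on the left by $\Gamma_\kappa(z)$. This gives an ARMAX equation with orders $p+\kappa$, $q+\kappa$, $r+\kappa$ and noise polynomial $I+H$. If $\alpha$ is its parameter matrix, then
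$$
y_{k+1}=\alpha^\top\psi_k^\kappa+w_{k+1}-f_k,\qquad f_k=H(z)\xi_{k+1}^\kappa .
$$
Causality and Parseval's identity give $\sum\|f_k\|^2\le X_N^\kappa/9$. By (18),
$$
L_N^\kappa-W_N\le\tfrac14X_N^\kappa+\|\alpha\|^2+Z''.
$$
Subtract (20), with $j=\kappa$, from twice this inequality. The term $X_N^\kappa$ cancels, and adding the penalty gives
$$
\Lambda_N^\kappa-W_N\le c_0\ell_N+Z_0,\qquad Z_0=c_0k_\kappa+2\|\alpha\|^2+2Z''+Z_\kappa .\tag{21}
$$

*The selected filters.* Suppose that $j_N=i$. Since $\Lambda_N^i\le\Lambda_N^\kappa$, inequalities (20) and (21) imply
$$
\tfrac12X_N^i+(2^i-a_i)(\ell_N+k_i)\le c_0\ell_N+Z_0+Z_i .
$$
If $i>i_0$, then $2^i-a_i\ge2^{i-1}+c_0$. Using $\ell_N\ge1$, we obtain
$$
X_N^i\le
\begin{cases}
2(c_0+a_{i_0})\ell_N+2(a_ik_i+Z_0+Z_i),&i\le i_0,\\
(2Z_0+2Z_i-2^i)_+,&i>i_0 .
\end{cases}\tag{22}
$$

Now fix any $N$ and group the terms of $X_N$ by the value of $j_k$. The terms with $j_k=i$ add up to at most $X^i_{N'}$, where $N'\le N$ is the last time at which $i$ was selected. Apply (22) at time $N'$ and use $\ell_{N'}\le\ell_N$. This gives
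$$
X_N\le c_1\ell_N+2\sum_{i=1}^{i_0}(a_ik_i+Z_0+Z_i)+\sum_{i\ge1}(2Z_0+2Z_i-2^i)_+ .
$$
The first sum is a remainder, because $i_0$ is bounded on $\Omega_m$. For the second, take $\nu<\nu'<\nu_0\le1$. The function $x^\nu$ is subadditive, and $(x-2^i)_+^\nu\le2^{-i(\nu'-\nu)}x^{\nu'}$ for $x\ge0$. So the $\nu$th moment of the second sum on $\Omega_m$ is at most
$$
\sum_{i\ge1}2^{-i(\nu'-\nu)}\,\mathbb E\big[(2Z_0+2Z_i)^{\nu'}\mathbf 1_{\Omega_m}\big].
$$
The expectations are bounded uniformly in $i$, so this sum is a remainder too. This proves the first bound in (10).

*The preliminary estimate.* For $k<N$, inequality (19) gives
$$
2^{j_k}\ell_k\le\Lambda_k^1\le R_N-3+2\ell_k,
$$
and hence $j_k\le R_N$. Using (19) again, $1+\sum\|\widehat w_k\|^2\le R_N^2$. For the recursion (5), the right side of (15) is therefore at most $2d\ell_N$.

The vector $\varphi_k-\varphi_k^0$ lies in the range of $\Pi$, and
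$$
\sum\|\varphi_k-\varphi_k^0\|^2\le rX_N .\tag{23}
$$
Apply Lemma 3 to (5) with $\alpha=\Theta$ and $f_k=\Theta^\top(\varphi_k-\varphi_k^0)$. Then $\sum\|f_k\|^2\le r\chi X_N$. Subtracting (17) from (18) gives
$$
\sum_{t=1}^n\|\theta_t-\Theta_{N+1}(t)\|_{G_N}^2\le2r\chi X_N+3\varsigma d\,\ell_N+\|\Theta\|^2+Z'+Z''.
$$
Insert the bound on $X_N$ and use $\|\Pi\theta_t\|^2\le\chi$. After enlarging $Z$, the second bound in (10) follows. ∎

### Proof of Theorems 2 and 3

Fix $t$ and a sample path on which (10) holds with $Z\le h$. Statement (i) of Theorem 3 follows at once from (6) and (10).

For any $v\in\mathbb R^d$, the triangle inequality and (23) give
$$
\|v\|_{G_k^0}\le\|v\|_{G_k}+(rX_k)^{1/2}\|\Pi v\| .
$$
Take $v=x-\theta_t$. By the Cauchy–Schwarz inequality, (6) and (10),
$$
\begin{aligned}
\|x-\theta_t\|_{G_k^0}^2&\le\Big(1+\frac{rX_k}{\ell_k}\Big)\big(\|v\|_{G_k}^2+\ell_k\|\Pi v\|^2\big)\\
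&\le\frac{\rho_k(h)}2\big(F_{k,t}(x)+F_{k,t}(\theta_t)\big).
\end{aligned}\tag{24}
$$

Assume (12), and let $k$ lie in the window stated there. By (10), $F_{k,t}(\theta_t)\le\tau_k$, so $S_t$ is accepted. If $F_{k,t}(x)\le\tau_k$, then (24) gives
$$
\|x-\theta_t\|^2_{G_k^0}\le\rho_k(h)\tau_k<\Delta_t(k).
$$
By (8), such an $x$ either has support exactly $S_t$ or has more than $s_t$ nonzero entries. Hence $S_t$ is the only accepted set with at most $s_t$ elements.

At some time $k$ in the window, $U_k=S_t$. If $T_{k-1,t}\neq S_t$, then $T_{k-1,t}$ either is not accepted or has more than $s_t$ elements. Thus $T_{k,t}=S_t$ in all cases. During the rest of the window $S_t$ is accepted and no smaller set is, so $T_{N,t}=S_t$.

By the definition of $\Xi_{N+1}(t)$,
$$
F_{N,t}(\Xi_{N+1}(t))\le F_{N,t}(\theta_t)\le c_*\ell_N+h\le\tau_N .
$$
The support of $\Xi_{N+1}(t)$ is therefore exactly $S_t$. If $s_t=0$, the error vanishes. Otherwise (24) gives
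$$
\lambda_t(N)\|\Xi_{N+1}(t)-\theta_t\|^2\le\|\Xi_{N+1}(t)-\theta_t\|_{G_N^0}^2\le\rho_N(h)(c_*\ell_N+h).
$$
This is statement (ii). When $\mathbb P(\Omega_m)=1$, Markov's inequality gives $\mathbb P\{Z>h\}\le Kh^{-\nu}$, which proves Theorem 3.

For Theorem 2, take $h=Z$ on each sample path. The sequence $\rho_k(h)$ is bounded, so Assumption 3 implies (12) for all large $N$. Set convergence and the bound in (11) follow. Finally, Assumption 3 gives $\ell_N=o(\Delta_t(N))$, so $\ell_N=o(\lambda_t(N))$ by (9). ∎

### Proof of Theorem 4

*The construction.* Let $\{v_k\}_{k\ge0}$ be a nondecreasing deterministic sequence with $v_0\ge2$. Define
$$
\pi_0=1,\qquad\pi_{k+1}=v_k\pi_k,\qquad\mu_k=(\pi_{k+1}-\pi_k)^{1/2}.
$$
Then $\mu_{k+1}^2\ge\pi_{k+1}\ge\mu_k^2$. Use the feedback
$$
u_k=\mu_k(1,-x_k)^\top,\qquad x_0=0,\qquad x_{k+1}=x_k+\mu_ky_{k+1}/\pi_{k+1}.\tag{25}
$$
Since $\sum\mu_k^2=\pi_{N+1}-1$, we have $R_N\to\infty$. Let $\vartheta,\epsilon_1,\epsilon_2,\dots$ be independent standard normal variables, and generate
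$$
y_{k+1}=\mu_k(\vartheta-x_k)+\epsilon_{k+1}.
$$

The recursion for $x_k$ is the Kalman filter for $\vartheta$ (see, e.g., [1]). By induction, the law of $\vartheta$ given $y_1,\dots,y_k$ is $\mathcal N(x_k,1/\pi_k)$. The conditional law of $y_{k+1}$ is thus $\mathcal N(0,1+\mu_k^2/\pi_k)=\mathcal N(0,v_k)$, so the outputs are independent. The data now have two descriptions.

- **(I)** They come from the feedback (25) with $\theta=0$ and noise $w_{k+1}=y_{k+1}$. If $\{v_k\}$ is bounded, this system belongs to $\mathcal M$. Its support is empty, and $\Delta_1(N)=\infty$.
- **(II)** Given $\vartheta\neq0$, they come from the same feedback with $\theta=(\vartheta,1)^\top$ and noise $\epsilon_{k+1}$. This system belongs to $\mathcal M$, and its support is $\{1,2\}$.

*The separation in (II).* Assume that $v_N\le2v_{\lfloor N/2\rfloor}$ for all $N$. The martingale $x_k$ is bounded in $L^2$, so $D=1+\sup_kx_k^2<\infty$ a.s. Put $J_N=\min_a\sum\mu_k^2(x_k-a)^2$. Then
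$$
\det G_N^0=J_N\sum\mu_k^2,\qquad\operatorname{tr}G_N^0\le D\sum\mu_k^2,
$$
and so $\lambda_{\min}(N)\ge J_N/D$. For every $a$,
$$
\mu_k^2(x_k-a)^2+\mu_{k+1}^2(x_{k+1}-a)^2\ge\tfrac12\mu_k^2(x_{k+1}-x_k)^2=\tfrac12(1-v_k^{-1})^2y_{k+1}^2\ge\tfrac18y_{k+1}^2 .
$$
Sum over $k<N$ and apply the strong law of large numbers to $y_{k+1}^2/v_k$. This gives
$$
J_N\ge\frac1{16}\sum_{k<N}y_{k+1}^2\ge\frac{v_N}{32}\sum_{k=\lfloor N/2\rfloor}^{N-1}\frac{y_{k+1}^2}{v_k}=(1+o(1))\frac{Nv_N}{64}\quad\text{a.s.}
$$
Also $R_N\le Dv_N^{N+1}+O(Nv_N)$, so $\ell_N=O(N\log v_N)$. By (9),
$$
\liminf_{N\to\infty}\ \frac{\log v_N}{v_N}\cdot\frac{\Delta_1(N)}{\ell_N}>0\quad\text{a.s.}\tag{26}
$$

*Part (i).* Take $v_k\equiv2$, and suppose that an estimator succeeds on all systems described in (i). By (I), almost surely $\widehat S_N=\emptyset$ for all large $N$. By Fubini's theorem, there is a value $\vartheta\ne0$ for which this property and (26) both hold a.s. in system (II). That system satisfies the conditions of (i), and the estimator fails on it. This is a contradiction.

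*Part (ii).* Suppose that an estimator succeeds on all systems described in (ii). We choose times $-1=N_0<N_1<\cdots$ and set $v_k=j+1$ for $N_{j-1}<k\le N_j$.

Given $N_0,\dots,N_{j-1}$, consider the bounded sequence that takes the values already fixed up to $N_{j-1}$ and equals $j+1$ from then on. The estimator succeeds on the corresponding system (I). Hence we can choose $N_j\ge2N_{j-1}+2$ such that
$$
\mathbb P\{\widehat S_{N_j}\ne\emptyset\}\le2^{-j}.\tag{27}
$$
The law of the data used by $\widehat S_{N_j}$ depends only on $v_0,\dots,v_{N_j}$. So (27) holds for every $j$ under the final sequence $\{v_k\}$. By the Borel–Cantelli lemma, almost surely $\widehat S_{N_j}=\emptyset$ for all large $j$.

The spacing of the $N_j$ gives $v_{\lfloor N/2\rfloor}\ge v_N-1\ge v_N/2$, so (26) applies. Since $v_N\to\infty$, it shows that $\ell_N=o(\Delta_1(N))$ a.s. in (II). By Fubini's theorem, there is a value $\vartheta\ne0$ for which system (II) satisfies this condition a.s., while $\widehat S_N=\emptyset$ infinitely often a.s. The estimator fails on that system, which is a contradiction. ∎

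The comparison of a single hypothesis with a mixture of alternatives, used above, is a standard device for lower bounds; see [8], and [14] for lower bounds on support recovery with independent data.
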